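# Minimax Rates for Offline Reinforcement Learning under State, Action, Reward and Dynamics Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A logged transition has four elements, and offline reinforcement learning (RL) algorithms react very differently depending on which one is corrupted. We ask whether these differences belong to the algorithms or to the problem. We study deterministic environments with a realizable class $\mathcal F$ of Q functions and standard coverage, where an adversary rewrites a random constant fraction of the $N$ records. Under reward corruption at any rate below $1/2$, and under action corruption at any rate, the optimal value function can be recovered at the clean rate $\log|\mathcal F|/N$. Under state corruption it cannot be recovered at any positive rate. Dynamics corruption lies strictly in between. The clean rate survives below a sharp threshold. Above it, the minimax rate is exactly $(\log|\mathcal F|/N)^{1/p}$, where $p$ solves a renewal equation in the coverage coefficients and can grow linearly with the horizon. The same equation shows that reward corruption, harmless alone, worsens the exponent of dynamics corruption. A tournament estimator attains the rate, for both values and policies, without knowing the coverage coefficients.

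## 1 Introduction

Offline RL learns from logged records $(s,a,r,s')$, any element of which may be wrong. Yang et al. (2024) attacked the four elements separately, rewriting a random 30% of the records in deterministic control tasks. Implicit Q-learning (IQL) withstood three of the attacks reasonably well but degraded badly when next states were corrupted. Their remedy, Robust IQL, recovered much of that loss and had the most difficulty with corrupted states.

Their theory does not distinguish the attacks. It merges them into one corruption level $\zeta$, and its error term $\sqrt{\zeta/N}$ does not vanish at a constant corruption rate. It also takes the optimal value function $V^*$ as given, with a justification that assumes a tabular critic and zero-mean perturbations. This leaves a basic question:

*If a constant fraction of one element is corrupted, can $V^*$ still be recovered, and how does the answer depend on the element?*

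Table 1 gives the answer for deterministic environments with general function approximation. Determinism matches the benchmarks, and it is the natural setting for the question, because an adversary can always bias a noisy mean.

**Table 1.** Minimax error in recovering $V^*$ from $N$ records when $|\mathcal F|\le 2^d$.

| Corrupted element | Corruption rate | Minimax error |
|---|---|---|
| action | any | $\Theta(d/N)$ |
| reward | below $1/2$ | $\Theta(d/N)$ |
| next state | below a threshold | $\Theta(d/N)$ |
| next state | between the threshold and $1/2$ | $\Theta((d/N)^{1/p})$, with $p>1$ given by (1) |
| state | positive | $\Omega(1)$ |

Our main contribution is the exact threshold and exponent for dynamics corruption, alone or mixed with reward corruption. They hold for every coverage profile in Assumption 2, and for policy learning as well as value estimation. The effect is large. With discount $0.99$ and coverage coefficient $2$, the threshold is $0.5\%$, and corrupting 30% of next states gives $p\approx 91$. Corrupting 30% of rewards costs only a constant factor.

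## 2 Related Works

**Offline RL.** On clean deterministic data, Bellman residual minimization (Baird, 1995) needs only realizability and coverage. We use the coverage coefficients of Munos & Szepesvári (2008). With stochastic transitions these two conditions are insufficient (Foster et al., 2022; Jia et al., 2024). Our lower bound borrows from those works the device of hiding structure among many states that $\mathcal F$ cannot distinguish. Geometric amplification of errors along a chain appears in Wang et al. (2021). Our estimator follows Xie & Jiang (2021) in comparing candidates pairwise on sets built from each pair. Their guarantee requires $P(s'\mid s,a)/\mu(s')$ to be bounded, which fails in large deterministic systems.

**Robust Offline RL.** Zhang et al. (2022), Ye et al. (2023) and Tran et al. (2026) treat linear, general and sparse function classes. Their bounds retain an error term at a constant corruption rate. This is unavoidable in their models, which allow noisy environments and let the adversary choose the records to attack. The closest corruption model is that of Maity & Mitra (2026), where rewards and next states are attacked at random times. Their tabular bound has a bias term proportional to the next-state corruption rate, and they establish optimality for reward corruption only. We know of no earlier result giving vanishing error under a constant rate of adversarial dynamics corruption with realizability alone, or a minimax separation of the kind in Table 1.

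**Learning with Bounded Noise.** Labels rewritten adversarially at random positions are known as Massart noise (Massart & Nédélec, 2006). Diakonikolas et al. (2021) and Chen et al. (2021) study regression and contextual bandits in this model. The reward row of Table 1 is the expected RL analogue of these results, and the state row is elementary. We include both for comparison.

## 3 Preliminaries

**Reinforcement Learning.** An MDP has a finite but arbitrarily large state space $\mathcal S$, finite action sets $\mathcal A(s)$, transitions $P$, rewards $r(s,a)$ and discount $\gamma\in(0,1)$. The learner has a finite class $\mathcal F$ of functions from state-action pairs to $[-1,1]$. For $f\in\mathcal F$, let $V_f(s)=\max_a f(s,a)$ and let $\pi_f$ be a greedy policy. The residual of $f$ on a record is
$$R_f(s,a,r,s')=r+\gamma V_f(s')-f(s,a).$$

**Assumption 1 (Realizability).** Some $f^*\in\mathcal F$ satisfies $|R_{f^*}|\le\eta$ on every possible transition of the MDP.

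A deterministic MDP with $Q^*\in\mathcal F$ has $\eta=0$. This is our default setting. Only Theorem 5 uses $\eta>0$, which permits bounded noise and misspecification.

**Clean Data and Corrupted Data.** The $N$ clean records are independent, with $(s,a)\sim\mu$, $r=r(s,a)$ and $s'\sim P(\cdot\mid s,a)$. Elements are *exposed* at random, independently across records and independently of the data. An adversary who sees everything then rewrites the exposed elements.

- Under *state corruption* or *action corruption*, that element is exposed with probability $c$.
- Under *reward and dynamics corruption*, the next state, and possibly also the reward, is exposed with probability $c_d$. The reward alone is exposed with probability $c_r$. We put $c=c_r+c_d$.

Throughout, $h=1-2c$. Independent attacks on rewards and next states at rates $\alpha_r$ and $\alpha_d$ correspond to $c_d=\alpha_d$ and $c_r=\alpha_r(1-\alpha_d)$.

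**Assumption 2 (Coverage).** (i) The state marginal satisfies $\mu(s)\le M\mu(s,a)$ for all $a\in\mathcal A(s)$. (ii) If $(s_0,a_0)\sim\mu$ and later actions follow any policy, possibly nonstationary, then the law of $(s_t,a_t)$ is at most $C_t\,\mu$.

We fix $M\ge2$ and a sequence with $1=C_0<C_1\le C_2\le\cdots$ and $C_{t+t'}\le C_tC_{t'}$. The smallest valid coefficients are always submultiplicative, and so are their running maxima. We write
$$\Lambda(z)=\sum_{t\ge0}C_tz^t$$
and assume $\Lambda(\gamma)<\infty$. A single concentrability coefficient $C$ is the case $C_t=C$ for $t\ge1$.

**Minimax Error.** Let $\|u\|_\mu=\mathbb E_\mu|u|$. The *value error* of an estimate is $\|\hat V-V^*\|_\mu$, and the *policy error* is $\|V^*-V^{\hat\pi}\|_\mu$. The minimax error is the infimum of the errors that a learner can guarantee with probability $9/10$. The guarantee must hold for every adversary and every deterministic instance satisfying Assumption 2 with $Q^*\in\mathcal F$ and $|\mathcal F|\le2^d$. The learner knows $\mathcal F$ and the parameters, but not $\mu$, $P$ or $r$.

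We take $N\ge d\ge1$. Constants in $\Theta$, $O$ and $\Omega$ may depend on $\gamma$, $M$, $(C_t)$ and the corruption rates, but not on $N$, $d$ or $|\mathcal S|$.

## 4 Limits of Offline RL under Each Type of Corruption

We first explain informally why next states differ from rewards, and then state the rates.

### 4.1 Key Observation

Regard each record as a vote between $Q^*$ and a wrong candidate $f$. The difference $R_f-R_{Q^*}$ does not involve the reward. A forged reward can therefore favor $f$ only on records that already distinguish the two candidates, and on those records the honest votes are a majority.

A forged next state can turn any record into a vote for $f$. As a result, $f$ can hide real Bellman violations on a fraction $c_d/(h+c_d)$ of the region where it is wrong. A hidden violation of size $x$ causes an error $\gamma^tx$ at pairs $t$ steps earlier, which may have $C_t$ times as much mass. That larger region hides further violations. The growth of this cascade is governed by an Euler–Lotka equation, as in renewal theory.

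### 4.2 Theoretical Analysis

**Theorem 3 (Reward and Dynamics Corruption).** Let $c_r+c_d<1/2$ and $\rho=c_d(\Lambda(\gamma)-1)/h$. The minimax value error and the minimax policy error are both

1. $\Theta(d/N)$ if $\rho<1$;
2. $\Omega(d/N)$ and $O\big((d/N)\log(eN/d)\big)$ if $\rho=1$;
3. $\Theta\big((d/N)^{1/p}\big)$ if $\rho>1$, where $p>1$ is the unique solution of

$$c_d\sum_{t\ge1}C_t\,\gamma^{pt}=1-2c_r-2c_d.\tag{1}$$

The proof is in Appendix A.3. The hard instances have at most two actions per state, and $\mathcal F$ lies in a linear space of dimension $d+1$.

Reward corruption alone has $\rho=0$. For dynamics corruption alone, the threshold is $c_d=1/(1+\Lambda(\gamma))$. With a single coefficient $C$, equation (1) gives
$$p=\frac{\log(1+Cc_d/h)}{\log(1/\gamma)}.$$
For fixed $C$ and rates, $p$ therefore grows like the horizon $1/(1-\gamma)$. Table 2 lists some values.

**Table 2.** The exponent $p$ for $\gamma=0.99$ and $C=2$. Error $\epsilon$ requires $\Theta(d\,\epsilon^{-p})$ records.

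| $(c_r,c_d)$ | $(0,0.01)$ | $(0.3,0.01)$ | $(0,0.1)$ | $(0.3,0.1)$ | $(0,0.3)$ |
|---|---|---|---|---|---|
| $p$ | 2.0 | 5.1 | 22.2 | 69.0 | 91.2 |

State corruption is worse still, because it can move forged records onto a rare state and outvote the honest ones there.

**Theorem 4 (State Corruption).** For every $c>0$ and every $N$, both minimax errors are at least $c(1-1/C_1)/3$.

The proof is in Appendix A.4.

## 5 Rate-Optimal Estimators

### 5.1 A Tournament for Reward and Dynamics Corruption

A global count of Bellman violations is not enough, since forged votes can swamp a small region of large error. We count votes separately at each scale of disagreement. Put
$$\ell=\frac{\log(12|\mathcal F|/\delta)}{N},\qquad \varepsilon_k=\sqrt{k\ell},\qquad \kappa=\frac{c_r}{1-c},$$
$$t_k=\frac{2\eta}{1-\gamma}+2\gamma^k,\qquad E_k(f,g)=\{(s,a):|f-g|(s,a)>t_k\}.$$
A record *separates* $f$ and $g$ if $|R_f-R_g|>2\eta$. Whether it does so is unaffected by its reward.

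**Algorithm 1 (Multiscale Bellman tournament).**

1. For each $f,g\in\mathcal F$ and $k\ge1$, compute these fractions of the $N$ observed records:
   - $\hat m$: records with $(s,a)\in E_k(f,g)$;
   - $\mathrm{win}$: records in $E_k(f,g)$ that separate $f,g$ and have $|R_f|\le\eta$;
   - $\mathrm{loss}$: records in $E_k(f,g)$ that separate $f,g$ and have $|R_f|>\eta$.
2. With $\bar m=(\sqrt{\hat m}+\varepsilon_k)^2$, set
$$\mathrm{score}(f)=\max_{g,k}\frac{\big(\mathrm{loss}-\kappa\cdot\mathrm{win}-6\varepsilon_k\sqrt{\bar m}\big)_+}{\bar m}.$$
3. Output a minimizer $\hat f$ of the score, together with $V_{\hat f}$ and $\pi_{\hat f}$.

Terms with $k\ge N$ vanish, so the maximum is over finitely many terms. The score is a lower confidence bound on the dynamics corruption rate needed to explain the data if $f$ were correct. The algorithm does not use $M$ or $(C_t)$. When $c_r=0$, it does not use the corruption rate either.

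**Theorem 5 (Guarantee for Algorithm 1).** Let Assumptions 1 and 2 hold and let $c_r+c_d<1/2$. Let $p>0$ be such that $\lambda=\gamma^p$ satisfies $\Lambda(\lambda)<\infty$ and $c_d(\Lambda(\lambda)-1)\le h$. With probability at least $1-\delta$, for all $u\in(0,1]$,
$$\mu\Big(|\hat f-f^*|>\frac{2\eta}{1-\gamma}+2u\Big)\le\frac{A\ell}{u^{p}},\qquad A=\Big(\frac{64\,\Lambda(\lambda)}{h(1-\lambda)^2}\Big)^2.$$

The proof is in Appendix A.2. The term $2\eta/(1-\gamma)$, which remains as $N\to\infty$, does not depend on the corruption rates or on coverage.

### 5.2 Bellman Inequalities for Action Corruption

The inequality $V^*(s)\ge r+\gamma V^*(s')$ holds whichever action was taken, so the action labels can be ignored. We use the sampled program of de Farias & Van Roy (2004), here over $\mathcal F$:
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_iV_f(s_i)\quad\text{subject to}\quad V_f(s_i)\ge r_i+\gamma V_f(s_i')\ \text{ for all }i.$$
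Set $\hat V=V_{\hat f}$.

For policy extraction, suppose there is a known gap $\xi\in(0,1]$ with $V^*(s)-Q^*(s,a)\ge\xi$ whenever $a\ne\pi^*(s)$. Keep the records with $\hat V(s)-r-\gamma\hat V(s')<\xi/2$. Let $\hat\pi\in\{\pi_f:f\in\mathcal F\}$ match the logged action on as many kept records as possible. This is a hard-threshold form of the weighted imitation used by IQL.

**Theorem 6 (Action Corruption).** For every $c\in[0,1]$, with probability at least $1-\delta$,
$$\|\hat V-V^*\|_\mu\le14M\Lambda(\gamma)\,\ell .$$
The minimax value error is $\Theta(d/N)$. If $c<1/2$ and the gap condition holds, then on the same event $\|V^*-V^{\hat\pi}\|_\mu=O(\ell/\xi)$.

The proof is in Appendix A.5.

## 6 Conclusion

The four elements of a transition differ intrinsically in how much their corruption costs. For recovering $V^*$, rewards and actions cost a constant factor, next states change the exponent according to (1), and states prevent consistency. This order agrees qualitatively with the observations of Yang et al. (2024), although worst-case rates do not predict benchmark scores.

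Several limitations remain. A logarithmic gap is left exactly at the threshold. Algorithm 1 enumerates pairs in $\mathcal F$, so it is practical only for selecting among a moderate number of critics. The policy guarantee under action corruption needs a gap. Finally, our records are independent tuples. If ordered trajectories with intact states are available, a next state can be read from the following record.

## Appendix A: Theoretical Analysis

### A.1 Two Standard Lemmas

**Lemma 7.** Let $\hat q$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $q$. Then $|\sqrt{\hat q}-\sqrt q|\le\sqrt{x/N}$ with probability at least $1-2e^{-x}$.

*Proof.* By Theorem 1 of Hoeffding (1963), either tail beyond a point $a$ has probability at most $\exp(-N\,\mathrm{kl}(a,q))$, where $\mathrm{kl}$ is the Bernoulli KL divergence. KL divergence dominates squared Hellinger distance, so $\mathrm{kl}(a,q)\ge(\sqrt a-\sqrt q)^2$. ∎

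**Lemma 8.** If $s_0\sim\mu$ and all actions follow any policy, the law of $(s_t,a_t)$ is at most $MC_t\mu$. Moreover, for every $f$,
$$\|V_f-V^*\|_\mu\le M\|f-Q^*\|_\mu,\qquad \|V^*-V^{\pi_f}\|_\mu\le2M\Lambda(\gamma)\|f-Q^*\|_\mu.$$

*Proof.* The first claim combines the two parts of Assumption 2. The value bound follows from $|V_f-V^*|(s)\le\max_a|f-Q^*|(s,a)$ and the case $t=0$. The performance difference lemma (Kakade & Langford, 2002) states that
$$V^*(s_0)-V^\pi(s_0)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[V^*(s_t)-Q^*(s_t,\pi(s_t))\big].\tag{2}$$
For $\pi=\pi_f$, the bracket is at most $|f-Q^*|(s_t,\pi^*(s_t))+|f-Q^*|(s_t,\pi_f(s_t))$. Apply the first claim to each term. ∎

### A.2 Proof of Theorem 5

Fix $f$ and write $E_k=E_k(f,f^*)$ and $m_k=\mu(E_k)$. Let $\beta_k$ be the probability that a clean record lies in $E_k$ and separates $f$ and $f^*$.

**Concentration.** Besides $\hat m$, whose mean is $m_k$, consider the fractions of records that lie in $E_k$ and

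- are unexposed and separating: $\hat q_0$, with mean $(1-c)\beta_k$;
- have only the reward exposed and are separating: $\hat q_r$, with mean $c_r\beta_k$;
- have the next state exposed: $\hat q_d$, with mean $c_dm_k$.

None of the four depends on the adversary's choices. Apply Lemma 7 with $x=kN\ell$ and take a union bound over $f$ and $k$. The failure probability is at most $8|\mathcal F|\sum_{k\ge1}e^{-kN\ell}\le\delta$. On the remaining event,
$$\sqrt{m_k}\le\sqrt{\bar m}\le\sqrt{m_k}+2\varepsilon_k,\tag{3}$$
and each of $\hat q_0,\hat q_r,\hat q_d$ is within $\varepsilon_k(\sqrt{\hat m}+\sqrt{m_k})\le2\varepsilon_k\sqrt{\bar m}$ of its mean.

**Score of $f^*$.** When $f^*$ is scored against $f$, every unexposed separating record in $E_k$ is a win. Thus $\mathrm{win}\ge\hat q_0$ and $\mathrm{loss}\le\hat q_r+\hat q_d$. Since $\kappa(1-c)=c_r$ and $\kappa<1$,
$$\mathrm{loss}-\kappa\cdot\mathrm{win}\le c_dm_k+6\varepsilon_k\sqrt{\bar m}.$$
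Hence $\mathrm{score}(\hat f)\le\mathrm{score}(f^*)\le c_d$.

**Hidden Violations.** From now on take $f=\hat f$. When it is scored against $f^*$, every unexposed separating record in $E_k$ is a loss. Thus $\mathrm{loss}\ge\hat q_0$ and $\mathrm{win}\le\hat q_r+\hat q_d$. The bound on its score gives
$$(1-c-\kappa c_r)\beta_k-\kappa c_dm_k-6\varepsilon_k\sqrt{\bar m}\le c_d\bar m+6\varepsilon_k\sqrt{\bar m}.$$
By (3), $\bar m-m_k\le4\varepsilon_k\sqrt{\bar m}$, so $c_d\bar m\le c_dm_k+2\varepsilon_k\sqrt{\bar m}$. Also $1-c-\kappa c_r=(1+\kappa)(h+c_d)$. Dividing by $1+\kappa$ and using (3) again,
$$(h+c_d)\beta_k\le c_dm_k+14\varepsilon_k\sqrt{m_k}+28\varepsilon_k^2.\tag{4}$$

**Error Propagation.** Start at $(s_0,a_0)\sim\mu$ in the true MDP, and afterwards choose an action maximizing $|f-f^*|(s,\cdot)$. If the transition at time $j$ does not separate $f$ and $f^*$, then
$$|f-f^*|(s_j,a_j)\le2\eta+\gamma|V_f-V_{f^*}|(s_{j+1})\le2\eta+\gamma|f-f^*|(s_{j+1},a_{j+1}).$$
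Since $t_i=2\eta+\gamma t_{i-1}$, such a transition takes $E_i$ into $E_{i-1}$. The set $E_0$ is empty because $t_0\ge2$. So a path starting in $E_k$ must, for some $j<k$, make a separating transition from $E_{k-j}$ at time $j$. By Assumption 2,
$$m_k\le\sum_{j=0}^{k-1}C_j\beta_{k-j}.\tag{5}$$

**Solving the Renewal Inequality.** Write $\Lambda=\Lambda(\lambda)$, $B_0=0$ and $B_k=\max_{1\le i\le k}\lambda^i\beta_i$. By (5), $\lambda^km_k\le\Lambda B_k$.

Insert (5) into the term $c_dm_k$ of (4), cancel $c_d\beta_k$, and multiply by $\lambda^k$:
$$h\lambda^k\beta_k\le c_d(\Lambda-1)B_{k-1}+14\sqrt{k\lambda^k}\sqrt{\ell\Lambda B_k}+28\ell k\lambda^k.$$
Because $c_d(\Lambda-1)\le h$, the last two terms bound $h(B_k-B_{k-1})$. Let
$$G=\sum_{k\ge1}\sqrt{k\lambda^k}\le\frac{\sqrt\lambda}{(1-\sqrt\lambda)^2}\le\frac{4\sqrt\lambda}{(1-\lambda)^2}.$$
Summing the increments gives $hB_k\le14G\sqrt{\ell\Lambda B_k}+28\ell G^2$. So $y=\sqrt{B_k/(\ell\Lambda G^2)}$ satisfies $hy^2\le14y+28$, which forces $y\le16/h$. Therefore
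$$m_k\le\Lambda\lambda^{-k}B_k\le A\ell\,\lambda^{1-k}.$$

Given $u\in(0,1]$, choose $k$ with $\gamma^k<u\le\gamma^{k-1}$. The set in the theorem is contained in $E_k$, and $\lambda^{1-k}\le u^{-p}$. ∎

### A.3 Proof of Theorem 3

**Upper Bounds.** Apply Theorem 5 with $\eta=0$ and $\delta=1/10$, so that $\ell\le6d/N$. Integrating the tail gives
$$\|\hat f-Q^*\|_\mu\le2\int_0^1\min\{1,A\ell u^{-p}\}\,du.$$

- If $\rho>1$, the left side of (1) is continuous and strictly decreasing on $[1,\infty)$. It exceeds $h$ at $1$ and tends to $0$, so it has a unique root $p>1$. The integral is at most $\frac{p}{p-1}(A\ell)^{1/p}$.
- If $\rho=1$, take $p=1$. The integral is at most $A\ell\,(1+\log_+(1/(A\ell)))$.
- If $\rho<1$, some $t\ge1$ has $C_t\gamma^t<1$. By submultiplicativity, $\Lambda$ is then finite and continuous slightly beyond $\gamma$. Hence some $p<1$ is allowed in Theorem 5, and the integral is at most $A\ell/(1-p)$.

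Lemma 8 converts these into value and policy bounds.

We next prove the lower bound for $\rho>1$. Let $p$ solve (1), and put
$$\lambda=\gamma^p,\qquad \Lambda=\Lambda(\lambda),\qquad y=1/\Lambda,\qquad q=1-c.$$
Then $q=c_r+c_d+h$, and (1) says that $(1-y)c_d=yh$.

**An Auxiliary Distribution.** Consider the Markov chain on $\mathbb Z$ that moves from $i$ to $-i-1$, to $-i$, or to $0$, with probabilities $c_r/q$, $c_d/q$ and $h/q$. It resets with positive probability at every step, and $|i|$ grows by at most one per step. It therefore has a stationary law $\nu$ with geometric tails, satisfying
$$q\,\nu(i)=c_r\,\nu(-i-1)+c_d\,\nu(-i)+h\,\mathbf 1\{i=0\}.\tag{6}$$
Let $I\sim\nu$. When $c_r=0$ we have $I=0$, and the index $i$ below can be ignored. Define
$$D=1+\frac{2\,\mathbb E(2|I|+1)^{2p}}{\lambda(1-\lambda)},\qquad W=\frac{(1-\lambda)(1-1/C_1)}4,\qquad T=2(N+1)^2.$$
Let $K$ be the least integer with $ND\lambda^K/d\le1/4$. Then $K\ge1$ and
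$$\gamma^K>\gamma\Big(\frac d{4DN}\Big)^{1/p}.\tag{7}$$
For $k\ge1$, put $[i]_k=i$ if $(2|i|+1)\gamma^{k-1}\le1$, and $[i]_k=0$ otherwise. Let $\nu'$ be the finitely supported law of $[I]_K$. Note that $[[I]_K]_k=[I]_k$ for $k\le K$.

**The MDPs.** There is one MDP for each $\sigma\in\{\pm1\}^d$, with three kinds of states.

- A sink $\bot$ has one action and loops with reward $0$.
- An *exit state* $e_v$ has one action, pays $v$ and moves to $\bot$. Here $v\in[-1,1]$ ranges over the odd multiples of $\gamma^{k-1}$, for $1\le k\le K$.
- A *chain state* $(b,k,j,i,n)$ has a block $b\in[d]$, a level $0\le k\le K$, a countdown $0\le j\le k$, an index $i\in\operatorname{supp}\nu'$ and a copy number $n\in[T]$.

For a sign $\varsigma$, define the pair of reward and next state
$$O^k_\varsigma(i)=\big(-2\varsigma i\gamma^k,\ e_{\varsigma(2i+1)\gamma^{k-1}}\big).$$
Every chain state has an action *go*, which acts as follows.

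- If $j\ge1$, it pays $0$ and moves to $(b,k-1,j-1,i,n)$.
- If $j=0$ and $k\ge1$, its outcome is $O^k_{\sigma_b}([i]_k)$.
- If $k=0$, it pays $\sigma_b$ and moves to $\bot$.

States of level $K$ also have an action *stop*, which pays $0$ and moves to $\bot$.

By induction on $k$, $Q^*(\cdot,\text{go})=\sigma_b\gamma^k$ throughout level $k$ of block $b$. All other values of $Q^*$ are independent of $\sigma$. Let $\mathcal F$ consist of these $2^d$ functions.

**The Data Distribution.** Let
$$\theta(k,j)=C_j\lambda^j/\Lambda\quad(j<k),\qquad\theta(k,k)=\sum_{l\ge k}C_l\lambda^l/\Lambda.$$
Then $\sum_j\theta(k,j)=1$, and $\theta(k,0)=y$ for $k\ge1$. Set
$$\mu\big((b,k,j,i,n),\text{go}\big)=\frac W{dT}\,\lambda^{K-k}\,\theta(k,j)\,\nu'(i).$$
Give *stop* the same mass as *go* at the same state. Give $e_v$ the total mass of the pairs that lead to it under at least one $\sigma$. These masses sum to at most $4W/(1-\lambda)=1-1/C_1$, and the rest goes to $\bot$. The distribution $\mu$ does not depend on $\sigma$.

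Assumption 2(i) holds with $M=2$. For (ii), let $t\ge1$.

- A chain state $(b,k,j,i,n)$ can be reached at time $t$ only from *go* at $(b,k+t,j+t,i,n)$. The ratio of masses is $\lambda^{-t}\theta(k+t,j+t)/\theta(k,j)$, which is at most $C_t$ by submultiplicativity.
- All predecessors of an exit state are chain states, so it receives mass at most $C_{t-1}\mu(e_v)\le C_t\mu(e_v)$.
- The sink receives mass at most $1\le C_t\mu(\bot)$.

**The Adversary.** It changes only *go* records at levels $k\ge1$. Write $\varsigma=\sigma_b$. If the clean outcome is $O^k_\varsigma(i)$, it acts as follows.

- When the next state is exposed, it produces $O^k_{-\varsigma}(-i)$, which has the same reward.
- When only the reward is exposed, it produces $O^k_{-\varsigma}(-i-1)$, which has the same next state.

If the clean record continues along the chain and its next state is exposed, the adversary produces $O^k_{-\varsigma}(0)$, which also has reward $0$. All next states used here exist, by the definition of $[i]_k$.

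**Masking.** Call a record *coarse* once each chain state in it is replaced by its pair $(b,k)$. Consider the observed coarse outcome of *go* at $(b,k)$ with $k\ge1$. First suppose that the index at an exit were $I$ instead of $[I]_k$, treating outcomes as formal symbols.

The record continues with probability $(1-y)(1-c_d)$. It shows $O^k_\varsigma(i)$ with probability $yq\,\nu(i)$. It shows $O^k_{-\varsigma}(i)$ with probability
$$yc_r\,\nu(-i-1)+yc_d\,\nu(-i)+(1-y)c_d\,\mathbf 1\{i=0\}=yq\,\nu(i),$$
by (6) and $(1-y)c_d=yh$. This law does not depend on $\varsigma$.

Truncating the index changes the law, in total variation, by at most
$$\Pr\big((2|I|+1)\gamma^{k-1}>1\big)\le\lambda^{2k-2}\,\mathbb E(2|I|+1)^{2p}.$$
Level $0$ reveals $\sigma_b$, but has mass only $W\lambda^K/d$. So flipping $\sigma_b$ changes the law of one coarse record by at most
$$\frac Wd\Big(\lambda^K+2\,\mathbb E(2|I|+1)^{2p}\sum_{k=1}^K\lambda^{K-k}\lambda^{2k-2}\Big)\le\frac{D\lambda^K}d.$$
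For all $N$ coarse records, the change is at most $1/4$.

**Hiding the Countdown.** Rename the states in each class $(b,k)$ by an independent uniform permutation. This leaves $\mathcal F$ and the action sets unchanged, and each renaming gives a valid instance.

Fix $b$. Draw a test state $s^\circ$ from $\mu$ conditioned on level $K$ of block $b$, independently of the records given the instance. Assign dummy uniform copy numbers to records outside the chains. The $N+1$ copy numbers are then i.i.d. uniform and independent of the coarse records. They are distinct with probability at least $3/4$.

On that event, all chain states appearing in the data and in $s^\circ$ are distinct. Given the coarse records, their names are uniformly random distinct elements of their classes, whatever $\sigma$ is. Averaged over the renaming, flipping $\sigma_b$ therefore changes the joint law of the dataset and $s^\circ$ by at most $1/4+1/4=1/2$.

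**Putting Together.** We finish with Assouad's argument (see Yu, 1997). At a state $s$ of level $K$, define
$$\mathrm{err}(s)=\min\{|\hat V-V^*|(s),\gamma^K\}\quad\text{or}\quad\mathrm{err}(s)=V^*(s)-Q^*(s,\hat\pi(s)),$$
for value or policy learning respectively. In both cases $\mathrm{err}(s)\in[0,\gamma^K]$. The sum $Z=\sum_s\mu(s)\,\mathrm{err}(s)$ over level $K$ is at most the learner's error.

For any fixed output, the values of $\mathrm{err}(s)$ under $\sigma_b=1$ and $\sigma_b=-1$ sum to at least $\gamma^K$. By the total variation bound, the two expectations of $\mathrm{err}(s^\circ)$ sum to at least $\gamma^K/2$.

Level $K$ has mass $2W/d$ in each block. Averaging over uniform $\sigma$ gives $\mathbb EZ\ge W\gamma^K/2$, while always $Z\le2W\gamma^K$. Hence
$$\Pr(Z\ge W\gamma^K/4)\ge1/7>1/10.$$
The same bound then holds for some fixed $\sigma$ and renaming. By (7), both minimax errors are at least
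$$\frac{W\gamma}4\Big(\frac d{4DN}\Big)^{1/p}.\tag{8}$$

**The Clean Lower Bound.** It remains to show $\Omega(d/N)$, for which no corruption is needed. Take states $z_1,\dots,z_d$ and $\bot$. At $z_b$, *go* pays $\sigma_b$ and *stop* pays $0$, and both lead to $\bot$. Give each of these pairs mass $W'/d$, where $W'=(1-1/C_1)d/(2N)$, and give the rest to $\bot$.

Assumption 2 holds, and flipping $\sigma_b$ changes the law of the dataset by at most $NW'/d\le1/2$. The preceding step, with $\gamma^K$ replaced by $1$ and $W$ by $W'$, gives error at least $W'/4$. ∎

**Remark 9 (Horizon Dependence).** Fix $C_t=C$ for $t\ge1$, $c_r=0$ and $c_d\in(0,1/2)$. Then $\lambda$, $W$ and $D$ do not depend on $\gamma$. For $\gamma$ near $1$, bound (8) shows that the constant error $W/16$ requires $N\ge2^pd/(4D)$. This is exponential in $1/(1-\gamma)$.

**Remark 10 (Data from a Behavior Policy).** If $M\ge1+C_1$, the hard distribution can be made a discounted occupancy measure. Give each chain state below level $K$ a second action that pays $-1$, leads to $\bot$, and has $C_1$ times the mass of *go*. Shrink $W$ by a constant factor so that $\mu(\bot)\ge\max\{\gamma,1/C_1\}$. The proof is otherwise unchanged. The law $\mu'$ of the clean next state now satisfies $\gamma\mu'(s)\le\mu(s)$ for every $s$. So $\mu$ is the occupancy measure of the policy $\mu(a\mid s)$ started from $(\mu-\gamma\mu')/(1-\gamma)$.

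### A.4 Proof of Theorem 4

Let $w=(1-1/C_1)/3$ and $\sigma\in\{\pm1\}$. Use four states $z,e_1,e_{-1},\bot$, with every action leading to the sink $\bot$. At $z$, *go* pays $\sigma$ and *stop* pays $0$. At $e_v$, the only action is *go*, which pays $v$. Set
$$\mu(z,\text{go})=\mu(z,\text{stop})=cw,\qquad\mu(e_\sigma)=(1-c)w,\qquad\mu(e_{-\sigma})=w.$$
The sink has the remaining mass, at least $1/C_1$, so Assumption 2 holds. Let $\mathcal F$ contain the two optimal Q functions.

The adversary renames each exposed state $e_{-\sigma}$ as $z$. Under either sign, each of the records $(z,\text{go},\pm1,\bot)$ then has probability $cw$, and each of $e_{\pm1}$ appears with probability $(1-c)w$. The observed laws are identical.

Every output has value or policy error at least $1/2$ at $z$ under one of the two signs. Since $\mu(z)=2cw$, one sign gives error at least $cw$ with probability at least $1/2$. ∎

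### A.5 Proof of Theorem 6

Here $(s,a)$ denotes the true pair in a record and $s'$ its successor. For $f\in\mathcal F$, let $u_f=V_f-V^*$ and
$$U_f=\{(s,a):V_f(s)<r(s,a)+\gamma V_f(s')\}.$$
For the policy bound, also let
$$X_f=\{(s,a):|u_f(s)|+|u_f(s')|\ge\xi/2\},\qquad Y_f=\{(s,\pi^*(s)):\pi_f(s)\ne\pi^*(s)\}.$$

Apply Lemma 7 with $x=N\ell$ to six variables for each $f$: the functions $(u_f)_+/2$ and $(u_f)_-/2$, the indicators of $U_f$ and $X_f$, and the indicators of exposed and unexposed records in $Y_f$. With probability at least $1-\delta$, all the square-root deviations are at most $\sqrt\ell$.

**Underestimation.** Write $u=u_{\hat f}$. No record lies in $U_{\hat f}$, so $\mu(U_{\hat f})\le\ell$. Along a path of $\pi^*$,
$$u_-(s_t)\le2\cdot\mathbf 1\{(s_t,a_t)\in U_{\hat f}\}+\gamma u_-(s_{t+1}).$$
Unrolling and using Lemma 8 gives $\mathbb E_\mu u_-\le2M\Lambda(\gamma)\ell$.

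**Overestimation.** Since $Q^*$ is feasible, the empirical mean of $u_+$ is at most that of $u_-$. Therefore
$$\sqrt{\mathbb E_\mu u_+/2}\le\sqrt{\mathbb E_\mu u_-/2}+2\sqrt\ell,$$
and so $\mathbb E_\mu u_+\le2\mathbb E_\mu u_-+16\ell$. As $M\Lambda(\gamma)\ge2$, we obtain $\|u\|_\mu\le14M\Lambda(\gamma)\ell$. The clean lower bound in Appendix A.3 matches this rate.

**Policy Extraction.** The law of $s'$ is at most $C_1\mu$, so Markov's inequality gives
$$\mu(X_{\hat f})\le2(1+C_1)\|u\|_\mu/\xi.$$
Outside $X_{\hat f}$, a record is kept exactly when its true action is optimal.

Write $\hat\pi=\pi_g$ and $z=\mu(Y_g)$, and compare the numbers of logged actions matched by $\pi^*$ and by $\hat\pi$. Among records whose true action is optimal, only those in $Y_g$ affect the difference. Each unexposed one favors $\pi^*$ by one, and each exposed one favors $\hat\pi$ by at most one. Passing to the kept records changes the difference by at most the number of records in $X_{\hat f}$.

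Since $\hat\pi$ matches at least as many kept records as $\pi^*$,
$$\#\{\text{unexposed in }Y_g\}\le\#\{\text{exposed in }Y_g\}+\#\{\text{records in }X_{\hat f}\}.$$
The concentration bounds then give
$$\big(\sqrt{1-c}-\sqrt c\big)\sqrt z\le\sqrt{\mu(X_{\hat f})}+3\sqrt\ell.$$
Using $(\sqrt{1-c}-\sqrt c)^2\ge h^2/2$, we get $z\le(4\mu(X_{\hat f})+36\ell)/h^2$.

Finally, the bracket in (2) is at most $2\cdot\mathbf 1\{(s_t,\pi^*(s_t))\in Y_g\}$. Lemma 8 gives
$$\|V^*-V^{\hat\pi}\|_\mu\le2M\Lambda(\gamma)\,z=O(\ell/\xi).\qquad∎$$
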